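\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Bin}{Bin}

\title{Local Clustering from One Labeled Node\\ in Time Nearly Linear in the Cluster Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local clustering asks for the cluster around a labeled node, ideally at a cost that depends on that cluster alone. Shen, Lai and Li approach it by compressive sensing on the entire graph. Their guarantee assumes a Laplacian perturbation of norm $o(n^{-1/2})$, a restricted isometry condition, and that a constant fraction of the cluster has already been found. In this paper we assume only that the conductance $\phi$ of the cluster is at most a small constant times its spectral gap $\lambda$. The rest of the graph is arbitrary. From one typical seed and a rough size estimate, we recover the cluster with relative error $O(\phi/\lambda)$, and exactly under their perturbation bound with a constant gap. For a cluster of $N$ nodes with comparable degrees, the time is $\lambda^{-1}N\log^{O(1)}N$, whatever the size of the graph and the number of edges in the cluster. The error is optimal up to a constant, and the time up to logarithmic factors.
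\end{abstract}

\section{Introduction}
Grouping similar objects is a basic way of finding structure in data. When similarities are recorded as a graph, a group is a set of nodes that is well connected inside and weakly connected to the outside. Spectral clustering \cite{Luxburg} finds such sets from eigenvectors of the Laplacian, and semidefinite programming can exploit a planted expander even when the rest of the graph is adversarial \cite{MMV}. These methods are global, since they process the whole graph.

In \emph{local clustering}, only the cluster $C$ around a seed is wanted. Diffusion methods \cite{ST,ACL} find a set of small conductance near the seed, which need not be close to $C$. Recovery of $C$ itself has been studied in random models \cite{HFM} and for well-connected clusters \cite{ALM,OZ}. For a cluster with conductance $\phi$ and spectral gap $\lambda$, Allen-Zhu, Lattanzi and Mirrokni \cite{ALM} obtain relative error $O(\phi\log\vol(C)/\lambda)$ in time nearly linear in $\vol(C)/\lambda$. The logarithm appears because their walk must mix before it leaves $C$. It makes the bound uninformative when $\phi/\lambda$ is a small constant.

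Another approach treats the indicator of $C$ as a sparse solution of a linear system \cite{LM,LS}. The main theorem of Shen, Lai and Li \cite{SLL} states that their algorithm CS-LCE has relative error $o(1)$. It requires a known constant fraction of $C$, a restricted isometry condition, and a Laplacian within $o(n^{-1/2})$ of a block diagonal one. Shen and Kang \cite{SK} relax the last bound to $o(1)$ for a bounded number of clusters of linear size. Both algorithms work on the entire graph.

A constant ratio $\phi/\lambda$ is handled by clustering oracles, which classify individual nodes from collisions of random walks \cite{GR}. The oracles of \cite{Gluch,KKW} require the whole graph to be clusterable. The closest work to ours is by Kapralov and Kochetkova \cite{KK}, who allow an arbitrary remainder in a regular graph. If $C$ has inner conductance $h$ and $\phi/h^2$ is a small constant, they classify a pair of nodes in time $|C|^{1/2+\delta}$ for a small constant $\delta$, with an exceptional set of relative size $O((\phi/h^2)^{1/1000})$. Listing $C$ by one call per node costs $|C|^{3/2+\delta}$. Even for clusterable graphs, the tradeoff between preprocessing and query time in \cite{KKW} leaves a polynomial overhead for listing.

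In this paper we list the cluster in nearly linear local time, under the condition $\phi\le c\lambda$ for an absolute constant $c$ and with relative error $O(\phi/\lambda)$ (Theorem~\ref{thm:main}). When the degrees in $C$ are comparable, the time is nearly linear in the number of \emph{nodes} of $C$, so most edges of a dense cluster are never read. This strengthens the guarantees of \cite{SLL,SK}, removes the logarithm from both the hypothesis and the error bound of \cite{ALM}, and improves the error and the listing time that follow from \cite{KK}.

\section{Preliminaries}
\subsection{Graph Notations and Concepts}
Let $G=(V,E)$ be an undirected graph on $n$ vertices with nonnegative weight matrix $A$, loops allowed. Let $d_u=\sum_vA_{uv}>0$, $D=\diag(d_u)$, $L=I-D^{-1}A$ and $\vol(S)=\sum_{u\in S}d_u$. We write $L[S]$ for the principal submatrix on $S$, $\one_S$ for the indicator vector, and $\|\cdot\|$ for the Euclidean or spectral norm. Between matrices, $\le$ is entrywise and $\preceq$ is the semidefinite order. If $V$ is partitioned into clusters, $L^{in}$ is the Laplacian after all edges between clusters are deleted, and $M=L-L^{in}$.

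\begin{definition}
The conductance of $C\subset V$ is $\phi=\sum_{u\in C,v\notin C}A_{uv}/\vol(C)$. The set $C$ has gap $\lambda\in(0,1]$ if at most one eigenvalue of $L[C]$ is less than $\lambda$.
\end{definition}

Let $\ell_u=|(L\one_C)_u|$, the fraction of the degree of $u$ that crosses the boundary of $C$. With the constant $c$ fixed in Section~\ref{sec:alg}, errors will be measured against
\begin{equation}\label{eq:Delta}
\Delta:=\frac1\lambda\sum_{u\in V}d_u(\ell_u-c\lambda)_+\ \le\ \min\Big\{\frac{2\phi}{\lambda}\vol(C),\ \frac1{4c\lambda^2}\sum_ud_u\ell_u^2\Big\}.
\end{equation}

\subsection{Compressive Sensing}
The restricted isometry constant $\delta_s(L)$ is the least number such that $|\|Lx\|^2-\|x\|^2|\le\delta_s(L)\|x\|^2$ for all $s$-sparse $x$. Theorems 2 and 3 of \cite{SLL} conclude $|C\triangle C^\#|=o(|C|)$ for the output $C^\#$ from three assumptions: the removal set $T$, of size about $0.4|C|$, lies in $C$; $\|M\|=o(n^{-1/2})$; and $\delta_{1.8|C|}(L)=o(1)$.

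\begin{remark}
Since $L\one_C=M\one_C$, one has $\delta_{|C|}(L)\ge1-\|M\|^2$. Read literally, the last two assumptions are therefore incompatible. Part (b) below keeps a portion of the isometry condition that is compatible with small $M$.
\end{remark}

\begin{lemma}\label{lem:gap}
A cluster $C$ has gap $\lambda$ in each of the following cases.
(a) The second smallest eigenvalue of $L^{in}[C]$ is at least $\lambda$, where $\lambda\le1$.
(b) $\|Lx\|^2\ge\|x\|^2/2$ for all $x$ supported on at most $|C|/2$ vertices of $C$, and $\lambda=d_{\min}/(4d_{\max})$.
\end{lemma}
\begin{proof}
Put $\mathcal E(x)=x^\top(D-A)x$. It suffices to find, in every two-dimensional space of vectors supported on $C$, some $x\ne0$ with $\mathcal E(x)\ge\lambda x^\top Dx$. In (a), split degrees as $d^{in}+d^{out}$ and take $\sum d^{in}_ux_u=0$. Then $\mathcal E(x)\ge\sum(\lambda d^{in}_u+d^{out}_u)x_u^2$.

In (b), the unit vectors with more than $|C|/2$ positive entries and their negatives form disjoint open sets, which cannot cover a circle. So for some $x$ both the positive and negative parts $x_\pm$ are $|C|/2$-sparse. The spectrum of $L$ lies in $[0,2]$, hence $\mathcal E(x_\pm)\ge\frac12d_{\min}\|Lx_\pm\|^2\ge\lambda x_\pm^\top Dx_\pm$. Finally, $\mathcal E(x)\ge\mathcal E(x_+)+\mathcal E(x_-)$.
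\end{proof}

Our decoder uses matrix multiplicative weights with the sketching of Arora and Kale \cite{AK}, in the following form.

\begin{lemma}\label{lem:mmw}
Let vectors $b_i\in\mathbb R^k$ have $s$ nonzero entries in total and satisfy $\sum b_ib_i^\top\preceq\Lambda I$. Let $k,s\le N^{O(1)}$ and $0<\xi<1$. There is an algorithm that, in rounds $j=1,\dots,\tau$, outputs $X_j=Y_jY_j^\top$ of trace one and then receives any $G_j=\sum_ig_{ji}b_ib_i^\top$ with $|g_{ji}|\le1$, such that with probability $1-N^{-2}$
\[
\lambda_{\max}\Big(\frac1\tau\sum_jG_j\Big)\le\frac1\tau\sum_j\langle G_j,X_j\rangle+3\xi\Lambda .
\]
Both $\tau$ and the number of columns of $Y_j$ are $(\xi^{-1}\log N)^{O(1)}$, and the time is $(s+k)(\xi^{-1}\log N)^{O(1)}$.
\end{lemma}
\begin{proof}
Let $S_j=(\xi/\Lambda)\sum_{i<j}G_i$, $X_j'=e^{S_j}/\Tr e^{S_j}$ and $\tau=\lceil\xi^{-2}\log(2k)\rceil$. As $\|G_j\|\le\Lambda$, the Golden--Thompson inequality gives $\log\Tr e^{S_{j+1}}\le\log\Tr e^{S_j}+\xi\langle G_j,X_j'\rangle/\Lambda+\xi^2$. Summing proves the claim for $X'_j$ with error $2\xi\Lambda$. To obtain $Y_j$, apply the Taylor polynomial of $e^{S_j/2}$ of degree $O(\xi\tau+\log(1/\xi))$ to a fresh Gaussian matrix with $O(\xi^{-2}\log(N\tau))$ columns, and normalize. By the Johnson--Lindenstrauss lemma, $b_i^\top X_jb_i=(1\pm\xi)b_i^\top X_j'b_i$ for all $i,j$. Thus $|\langle G_j,X_j-X_j'\rangle|\le\xi\Lambda$.
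\end{proof}

\subsection{Problem Statement}
The algorithm receives a seed $s\in C$, a gap $\lambda$, a positive number $d_0\le\min_{u\in C}d_u$, and an estimate $\hat N\in[N/2,N]$ of
\[
N:=\vol(C)/d_0 .
\]
If $d_0$ and the degrees in $C$ are comparable, then $N=\Theta(|C|)$. For any unweighted graph one may take $d_0=1$. In unit time the algorithm can read the degree of a vertex $u$, or draw a neighbor $v$ with probability $A_{uv}/d_u$. It may query and output only vertices it has seen. Real arithmetic and random draws take unit time. The goal is to list a set $C^\#$ with $\vol(C\triangle C^\#)$ small.

\section{Local Clustering via Sampled Sensing Matrices}
A walk long enough to mix in $C$ may stay there with probability only $N^{-\Theta(\phi/\lambda)}$. The region it explores is then polynomially larger than $C$, and we cannot afford to read it. We compress this region instead.

Suppose we hold about $N/\sigma$ vertices, most of them in $C$. Collisions of about $\sqrt\sigma$ walks per vertex define a sparse sensing matrix with about $N/\sigma$ columns, whose range nearly contains $\one_C$. We decode from about $N/\sigma$ random rows, at a cost of about $N/\sqrt\sigma$. The decoder then supplies new vertices of $C$ at about $\sqrt\sigma$ each. So $N/\sigma^{0.6}$ of them cost less than $N$, and we repeat with $\sigma^{0.6}$ in place of $\sigma$.

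\subsection{Main Algorithm}\label{sec:alg}
Fix $\epsilon=10^{-9}$. Choose constants $\delta$, $\beta$, $1/b$ and $\eta$ in this order, each sufficiently small in terms of the earlier ones, with $b$ an integer. Put $c=\eta^6/2$.

We first make the graph regular. Replace each $u$ by $k_u=\lceil d_u/d_0\rceil$ copies, and join copies of $u$ and $v$ with weight $A_{uv}/(k_uk_v)$. Add loops to raise all degrees to $d_0$, and divide all weights by $d_0$. A query to the new graph costs $O(1)$ original queries. Splitting adds only the eigenvalue $1$ to $L[C]$, and the loops at most double the degrees in $C$, so the new cluster has gap $\lambda/2$. It has between $N$ and $2N$ vertices and conductance at most $\phi$. The sum of $(\ell-c\lambda)_+$ over the copies of $u$ is at most $(d_u/d_0)(\ell_u-c\lambda)_+$. At the end we output $u$ if most of its copies are output, so an error at $u$ forces $d_u/(2d_0)$ errors among copies. Decreasing $d_0$ by a constant factor makes $N$ larger than any desired constant.

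After renaming, we may thus assume that $A$ is symmetric and stochastic, $C$ has gap $\lambda$, and
\[
|C|=N\text{ is large},\qquad N/4\le\hat N\le N,\qquad\phi\le\eta^6\lambda,\qquad\Delta=\lambda^{-1}\textstyle\sum_u(\ell_u-\eta^6\lambda)_+ .
\]
Let $\alpha=\eta^3\lambda$ and $Q=\alpha(\alpha I+L)^{-1}$. This matrix is symmetric and stochastic, and $0\preceq Q\preceq I$. A \emph{$Q$-step} is a walk of geometric length with mean $1/\alpha$. Until Theorem~\ref{thm:main}, costs are expected costs, and a $Q$-step counts as one operation. We omit rounding in sample sizes.

\begin{algorithm}[h]
\caption{Local Cluster Extraction by Label Amplification}\label{alg}
\textbf{Input}: Query access to $G$, and a seed $s$\\
\textbf{Parameter}: Gap $\lambda$, estimated size $\hat N$\\
\textbf{Output}: An estimate $C^\#$ of $C$
\begin{algorithmic}[1]
\STATE Set $\Gamma=\{s\}$.
\STATE Set $\sigma=\hat N/|\Gamma|$, $K=\sigma^\delta$ and $t=2\lceil4\log\sigma/\log(1/\beta)\rceil$.
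\STATE From $\Gamma$, build a sampler $\nu$ that is nearly flat on $C$, with normalizer $\bar N$ (Lemma~\ref{lem:flat}).
\STATE Build the sensing rows $\Phi$ (Lemma~\ref{lem:sense}).
\STATE Decode them to obtain a sampler for $C$ (Theorem~\ref{thm:stage}).
\STATE If $K^{0.6}\ge\log(4\hat N)$, replace $\Gamma$ by the first $\lfloor\hat N/\sigma^{0.6}\rfloor$ distinct vertices this sampler returns, and go to step 2.
\STATE Call the sampler $K\bar N$ times. Let $U$ be the set of vertices returned at least $K/2$ times.
\STATE \textbf{return} the refinement $C^\#$ of $U$ (Lemma~\ref{lem:refine}).
\end{algorithmic}
\end{algorithm}

\begin{remark}
Several ingredients are borrowed. Seed sets are enlarged, by a different rule, in \cite{SK}. Polynomial filters with small coefficients come from \cite{KKW}. Their binomial form, and the idea of killing walks at noisy vertices, appear in \cite{KK}. Our semidefinite program uses spreading constraints \cite{ENRS}, and its analysis alters the optimum along the planted solution, in the spirit of \cite{MMV,CSV}. The trimming in Lemma~\ref{lem:refine} resembles the treatment of unbalanced cuts in \cite{OV}.
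\end{remark}

\begin{remark}
Two features give the nearly linear time. Our killing rule is a vote that does not call itself at smaller scales, and it is evaluated only on the few walks that matter. Also, every stage decodes $C$ afresh, so errors do not accumulate between stages.
\end{remark}

\subsection{Theoretical Analysis}
In every stage $\sigma\le N$, $N/(4\sigma)\le|\Gamma|\le N/\sigma$ and $K\ge\log N$. The choice of $\beta$ gives $3^{4t}\le K$. Constants hidden in $O(\eta)$ and in the exponent of $K^{O(1)}$ do not depend on $\delta,\beta,b,\eta$. We take $\delta$ so small that every factor $K^{O(1)}$ below is at most $\sigma^{0.1}$. ``With high probability'' means with probability $1-O(1/K)$.

We begin by identifying the good seeds. Let $J=\one_C\one_C^\top/N$, and let $R=\alpha(\alpha I+L[C])^{-1}$, padded with zeros. It records the $Q$-steps that never leave $C$, so $0\le R\le Q$. Define $r=1-R\one_C$ on $C$ and $r=Q\one_C$ off $C$, and put $B=\{u:r(u)>\eta\}$. The \emph{core} $C^\circ$ is the largest subset of $C$ with $R\one_{C^\circ}\ge1-2\eta$ on $C^\circ$. It exists because this property is preserved by unions.

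\begin{lemma}\label{lem:core}
We have $\|R-J\|\le2\eta^3$, $\|r\|_1\le2\eta^3N$, $|B|\le\min\{2\eta^2N,2\Delta/\eta^4\}$ and $|C\setminus C^\circ|\le2|B|$.
\end{lemma}
\begin{proof}
The Rayleigh quotient of $\one_C$ for $L[C]$ is $\phi$. Hence the top eigenvalue of $R$ lies in $[1-\eta^3,1]$, while the gap puts the others in $[0,\eta^3]$. The angle $\theta$ between the top eigenvector and $\one_C$ satisfies $\lambda\sin^2\theta\le\phi$. So $\|R-J\|\le\eta^3+\sin\theta\le2\eta^3$.

The identities $I-Q=QL/\alpha$ and, on $C$, $I-R=RL[C]/\alpha$ give
\[
r\le Q\ell/\alpha\le\eta^3+Q(\ell-\eta^6\lambda)_+/\alpha .
\]
Together with $\|\ell\|_1=2\phi N$, this gives the bounds on $\|r\|_1$ and $|B|$.

Start from $X=B\cap C$, and repeatedly add a vertex $u\in C\setminus X$ with $(R\one_X)(u)>\eta$. If $|X|$ reached $2|B\cap C|>0$, then $\one_X^\top R\one_X>\eta|X|$ by symmetry. This contradicts $\one_X^\top R\one_X\le(|X|/N+2\eta^3)|X|$. When the process stops, $C\setminus X\subset C^\circ$.
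\end{proof}

A \emph{coin} for $x:V\to[0,1]$ is a procedure that, given $u$, returns $1$ with probability $x(u)$, independently at each call. For $a\in\{3,b\}$, the \emph{$a$-ary vote of depth $j$} at $u$ grows an $a$-ary tree of independent $Q$-steps from $u$. It marks the leaves using the coin, and marks an inner node if at least two children are marked. The probability $x_j(u)$ that the root is marked satisfies $x_0=x$ and $x_{j+1}(u)=\Pr[\Bin(a,(Qx_j)(u))\ge2]$.

\begin{lemma}\label{lem:vote}
Suppose $\sum_Cx\le\min\{H,N/(8a^2)\}$ with $H\ge1$. Then $x_j\le2\eta$ on $C^\circ$ for $j=\lceil\log_2(1/\eta)\rceil+\lceil\log H/\log(1/\eta)\rceil+1$.
\end{lemma}
\begin{proof}
Let $y_i=(x_i-\eta)_+\one_{C^\circ}$. On $C^\circ$ we have $Qx_i\le3\eta+Ry_i$, so $x_{i+1}\le\frac{a^2}2(Qx_i)^2\le\eta+a^2(Ry_i)^2$. Therefore
\[
\|y_{i+1}\|_1\le a^2\|Ry_i\|^2\le2a^2\big(\|y_i\|_1/N+\eta^2\big)\|y_i\|_1 .
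\]
So $\|y_i\|_1$ at least halves in each round. After $\lceil\log_2(1/\eta)\rceil$ rounds it is at most $\eta N/(8a^2)$, and from then on it shrinks by a factor $\eta$ per round. Thus $\|y_j\|_1\le\eta$.
\end{proof}

\begin{lemma}[Seed test]\label{lem:test}
Let $s\in C^\circ$, and let $\bar x$ be the average of $x$ over $C$. With $N^\delta$ coin calls and $Q$-steps, one can distinguish $\bar x\ge1-\epsilon$ from $\bar x\le1-2\epsilon$ with error probability $N^{-3}$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:core} gives $\sum_C|Qx-\bar x|\le\eta N$. A $Q$-step followed by the coin is a coin for $Qx$. Let $x'(u)$ be the probability that a large constant number of its calls at $u$ average at least $1-3\epsilon/2$. Then $\sum_C(1-x')\le N/72$ in the first case, and $\sum_Cx'\le N/72$ in the second. The ternary vote commutes with complementation. By Lemma~\ref{lem:vote} with $H=N$, the vote for $x'$ at $s$ identifies the case with probability $1-2\eta$. It has $O(N^{\delta/2})$ leaves. Repeat it $O(\log N)$ times.
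\end{proof}

Small sets outside $C$ can hold a walk and dominate all collision counts. The same vote removes them.

\begin{lemma}\label{lem:kill}
There is $\zeta:V\to[0,1]$, with a coin of cost $K^{O(1)}\sqrt\sigma$, such that $P=\diag(\zeta)Q\diag(\zeta)$ has the following properties.
\begin{enumerate}
\item[(a)] $\one_C^\top P\one_C\ge(1-7\eta)N$.
\item[(b)] For $i\ge t$, every entry of $P^i$ is at most $K^{13}/\sigma$.
\item[(c)] If $X\subset C^\circ$ and $|X|\ge N/\sigma^2$, then $P^t\one_X\ge|X|/(KN)$ on all but $\eta N$ vertices of $C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $j$ be the depth in Lemma~\ref{lem:vote} for $H=\sigma$. By the choice of $\eta$, $b^j\le K$. Put $m_0=\sqrt{\sigma/K}$. To test a pair $(u,v)$, draw Poisson$(m_0)$ endpoints of $j$-step $Q$-walks from $u$, and Poisson$(m_0)$ endpoints of $2j$-step $Q$-walks from $v$. Succeed if the first sample contains $v$ or meets the second. Do the same with $u,v$ exchanged, and let $x^u(v)=x^v(u)$ be the probability of some success.

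Let $1-\zeta(u)$ be the probability that the $b$-ary vote of depth $j$ at $u$, with the coin $x^u$, marks its root. A first moment bound gives $\sum_vx^u(v)\le2(m_0+m_0^2)\le4\sigma/K$. By Lemma~\ref{lem:vote}, $\zeta\ge1-2\eta$ on $C^\circ$. Hence $\one_C^\top P\one_C\ge(1-2\eta)^3|C^\circ|$, which proves (a).

For (b), put $\sigma_0=\sigma/(4K^{12})$. Call a nonempty set $S$ a \emph{trap} if $|S|\le\sigma_0$ and $Q\one_S\ge\beta$ on $S$. We claim that every trap contains a vertex with $\zeta\le\beta$. Call $(u,v)\in S\times S$ bad if $x^u(v)<1-K^{-2}$. Let $W$ agree with $Q^j$ on bad pairs and vanish elsewhere. On a bad pair $e^{-m_0W_{uv}}>K^{-2}$. So all entries of $m_0W$, and hence of $m_0W^2$, are at most $K$. Poisson samples hit distinct vertices independently, and $1-e^{-y}\ge y/(2K)$ on $[0,K]$. Thus on a bad pair
\[
K^{-2}<\exp\big(-m_0^2(W^3)_{uv}/(4K^2)\big),\qquad\text{so}\qquad(W^3)_{uv}\le4K^4/\sigma .
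\]
It follows that $\|W\|^4\le\Tr W^4=\sum_{u,v}W_{uv}(W^3)_{uv}\le4K^4|S|/\sigma\le K^{-8}$. Some $u\in S$ therefore has row sum at most $K^{-2}$ in $W$.

In the vote at this $u$, a given leaf lies in $S$ and is unmarked with probability at most $2K^{-2}$. So all leaves in $S$ are marked, except with probability $2/K$. We chose $b$ so that $\Pr[\Bin(b,\beta/2)\ge2]\ge1-\beta/2$. By induction on the depth, the vote with coin $\one_S$ marks a root in $S$ with probability at least $1-\beta/2$. Hence $\zeta(u)\le\beta/2+2/K\le\beta$, as claimed.

Now let $|S|\le\sigma_0$ and $S'=S\cap\{\zeta>\beta\}$. Since $S'$ contains no trap, it can be ordered so that each vertex has $Q$-weight less than $\beta$ to itself and later vertices. The upper triangle of $Q[S']$ then has row sums at most $\beta$ and column sums at most $1$, so its norm is at most $\sqrt\beta$. Thus $\|P[S]\|\le2\sqrt\beta+2\beta\le4\sqrt\beta$.

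We conclude as in the spectral profile method \cite{GMT}. Split a vector $f\ge0$ with $\|f\|_1\le1$ into its entries above $1/\sigma_0$ and the rest. As $P^2\preceq P\preceq I$, we get $\|Pf\|\le2\beta^{1/4}\|f\|+\sigma_0^{-1/2}$. By iteration, every column of $P^{t/2}$ has norm at most $3\sigma_0^{-1/2}$. The entries of $P^t$ are therefore at most $9/\sigma_0\le K^{13}/\sigma$. Since $P$ is substochastic, (b) follows.

For (c), normalize the rows of $R[C^\circ]$ to obtain a reversible chain $\hat R$. Then $P[C^\circ]\ge\hat R/2$, the stationary law satisfies $\pi\ge1/(2N)$, and by interlacing all eigenvalues but one lie in $[0,2\eta]$. Let $\mu$ be the law after $t$ steps from the uniform law on $X$. Then $\sum(\mu-\pi)^2/\pi\le(2\eta)^{2t}\cdot2N/|X|\le1/\sigma$. So $\mu\ge\pi/2$ outside $8N/\sigma$ vertices of $C^\circ$. Wherever this holds, $P^t\one_X\ge2^{-t}|X|/(4N)\ge|X|/(KN)$.
\end{proof}

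A $Q$-walk \emph{survives} if independent $\zeta$-coins at both ends of each of its steps all return $1$. Surviving walks have transition matrix $P$. Our samplers may return a dummy symbol $\bot\notin V$.

\begin{lemma}\label{lem:flat}
Suppose at least half of $\Gamma$ lies in $C^\circ$. At cost $K^{O(1)}N/\sqrt\sigma$ one can build a sampler of cost $K^{O(1)}\sqrt\sigma$ per call, whose law $\nu$ satisfies $\nu(u)=\omega(u)/\bar N$ on $V$. The number $\bar N$ is known, and with high probability
\[
0\le\omega\le1,\qquad\textstyle\sum_C\omega\ge(1-2\eta)N,\qquad2N\le\bar N\le K^5N .
\]
\end{lemma}
\begin{proof}
Let $m=K^2\sqrt\sigma$. Run Poisson$(m)$ $Q$-walks of $t$ steps from each vertex of $\Gamma$, and let $Y$ be the set of endpoints. By $Q\ge P$ and Lemma~\ref{lem:kill}(c), at least $N/2$ vertices of $C^\circ$ are each hit with probability at least $m/(16\sigma K)$, independently. With high probability, then, $mN/(64\sigma K)\le|Y\cap C^\circ|\le|Y|\le2mN/\sigma$. Put $\bar N=(m+1)|Y|$ and $g=P^t\one_Y$. By Lemma~\ref{lem:kill}(c) again, $mg\ge K$ on all but $\eta N$ vertices of $C$.

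To sample, run a $t$-step walk from a uniform vertex of $Y$. If it survives and ends at $u$, run $m$ walks of $t$ steps from $u$. Abort if more than $K^{13}$ of them end in $Y$. Otherwise flip the coins of those that do, count the number $H$ of survivors, and return $u$ with probability $1/(H+1)$. In all other cases return $\bot$.

Without aborting, $H\sim\Bin(m,g(u))$, and we would have
\[
\omega(u)=(m+1)g(u)\,\E\frac1{H+1}=1-(1-g(u))^{m+1}.
\]
Aborting only decreases $\omega$. The function $(m+1)Q^t\one_Y$ has sum $\bar N$, so it is at most $K^6$ outside $N/K$ vertices. Where it is at most $K^6$, the abort probability is at most $K^{-7}$, and $\omega$ decreases by at most $1/K$. Summing these losses over $C$ proves the lemma.
\end{proof}

\begin{lemma}[Sensing rows]\label{lem:sense}
Given this sampler, at cost $K^{O(1)}N/\sqrt\sigma$ one can build a procedure mapping any $u\in V$ to a random vector $\Phi(u)\in\mathbb Z_{\ge0}^k$, where $k=K^{O(1)}N/\sigma$. Given the construction, calls are independent and cost $K^{O(1)}\sqrt\sigma$ each. Always $\|\Phi(u)\|_1\le K^{O(1)}$, and each coordinate of $\sum_u\E\Phi(u)$ is at most $K^{O(1)}\sigma$. With high probability there is $a\in[-1,1]^k$ with
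\begin{equation}\label{eq:sense}
\sum_{u\in V}\E\big(a^\top\Phi(u)-\one_C(u)\big)^2=O(\eta)N .
\end{equation}
\end{lemma}
\begin{proof}
Keep $m=K^2\sqrt\sigma$, and draw $n_0=K^{29}|\Gamma|$ landmarks from $\nu$. For each landmark $v$ and each $i\in\{t,\dots,3t\}$, store $m$ $Q$-walks of $i$ steps from $v$, indexed by endpoint. A landmark $\bot$ has no walks. A call at $u$ runs $m$ fresh walks of $t$ steps. Let $\Phi^0(u)_{v,i}$ count the pairs of a fresh walk and a stored $(v,i)$-walk that share an endpoint and both survive.

If, ignoring survival, more than $Kkm^2/\hat N=K^{O(1)}$ pairs share an endpoint, abort and return $\Phi(u)=0$. Otherwise return $\Phi^0(u)$. This requires coins only for the colliding walks, which gives the cost. The coins of stored walks are remembered, so in the analysis we regard them as part of the construction. As $Q$ is doubly stochastic, each stored walk has $m$ expected collisions when summed over all $u$. This bounds $\sum_u\E\Phi(u)$ and shows $\sum_u\Pr[\text{abort at }u]\le N/K$.

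Let $h(y)=\Pr[\Bin(4t,y)\ge2t]=\sum_{i=t}^{3t}h_iy^{t+i}$. Then $\sum|h_i|\le3^{4t}\le K$, and $0\le1-h(y)\le\min\{1,2(1-y)\}$ on $[0,1]$ by Markov's inequality. Set $a_{v,i}=\bar N\one_C(v)h_i/(n_0m^2)\in[-1,1]$. Averaged over the construction as well, the function $u\mapsto a^\top\Phi^0(u)$ has mean $h(P)(\omega\one_C)$. By Lemma~\ref{lem:kill}(a),
\[
\|h(P)(\omega\one_C)-\one_C\|^2\le2\|\omega\one_C-\one_C\|^2+4\,\one_C^\top(I-P)\one_C=O(\eta)N .
\]

For the variance, fix $i$. The sum $\sum_v\one_C(v)\Phi^0(u)_{v,i}$ consists of $n_0m^2$ indicators with a common mean $\pi_u$, where $\sum_u\pi_u\le1$. Two distinct indicators with the same landmark have product of mean at most $\pi_uK^{13}/\sigma$, by Lemma~\ref{lem:kill}(b) applied to a walk they do not share. There are at most $n_0m^4$ such pairs. Two with different landmarks and the same fresh walk have product of mean at most $\pi_u/\bar N$, since $P^i\nu\le1/\bar N$. There are at most $n_0^2m^3$ such pairs. All other pairs of distinct indicators are independent. Summing over $i$ by Minkowski's inequality,
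\[
\sum_u\operatorname{Var}\big(a^\top\Phi^0(u)\big)\le K^2\bar N^2\Big(\frac1{n_0m^2}+\frac{K^{13}}{n_0\sigma}+\frac1{m\bar N}\Big)\le\frac N{K^2}.
\]
Markov's inequality over the construction now gives \eqref{eq:sense} for $\Phi^0$. Aborting adds at most $N/K$.
\end{proof}

The vector $a$ is unknown, and the same rows may represent many other sets. The next theorem finds $C$ among them.

\begin{theorem}\label{thm:stage}
Suppose $s\in C^\circ$ and at least half of $\Gamma$ lies in $C^\circ$. At cost $K^{O(1)}(N/\sqrt\sigma+N^\delta\sqrt\sigma)$ one can build a sampler of cost $K^{O(1)}\sqrt\sigma$ per call that returns each $u\in V$ with probability $w(u)/\bar N$. With high probability, $0\le w\le1$ and $\|w-\one_C\|_1\le10\epsilon N$.
\end{theorem}
\begin{proof}
Put $q=\nu(C)$, so that $K^{-6}\le q\le N/\bar N\le1/2$. Conditioned on $C$, the law $\nu$ is within total variation $2\eta$ of uniform. Let $\Phi(\bot)=0$, and let a $Q$-step fix $\bot$. Set $p=K^7$ and $\gamma=\epsilon/100$.

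\emph{The program.} A \emph{tuple} consists of independent $u,v_1,\dots,v_p\sim\nu$, a $Q$-step $u'$ from $u$, and a separate call of $\Phi$ at each of them. Draw $n_*$ independent tuples, where $n_*/k$ is a sufficiently large absolute power of $K$. For $X\succeq0$ write $d_X(u,v)=(\Phi(u)-\Phi(v))^\top X(\Phi(u)-\Phi(v))$. For an integer $1\le\kappa\le p$, define the score of a tuple and the objective by
\[
\psi(X)=\min_{I\subset[p],\,|I|=\kappa}\frac1\kappa\sum_{i\in I}d_X(u,v_i)-\frac2{\gamma^2}d_X(u,u'),\qquad\Psi(X)=\sum_{\text{tuples}}\min\{1,\psi(X)\}.
\]
Each $\psi$ is a minimum of linear functions. So $\psi$ is superadditive and $\Psi$ is concave, with $\Psi(0)=0$ and $\Psi\le n_*$. For every $\kappa$ we maximize $\Psi$ subject to $\Tr X\le K^8k$, to additive error $n_*K^{-8}$.

This can be done by Lemma~\ref{lem:mmw}. By Chernoff's bound, every coordinate of the sum of all sampled rows is $K^{O(1)}$ with high probability. Since $\Phi\Phi^\top\preceq\|\Phi\|_1\diag(\Phi)$, the difference vectors, scaled by $\sqrt2/\gamma$, have $\Lambda=K^{O(1)}$. Add a dummy coordinate for unused trace, and answer $X_j$ with the gradient $G_j$ of an active affine piece of $\Psi$ at $K^8kX_j$. Every feasible $X'$ has $\Psi(X')\le\Psi(K^8kX_j)+\langle G_j,X'-K^8kX_j\rangle$. By concavity, the average $X$ of the matrices $K^8kX_j$ is within $3\xi\Lambda K^8k$ of optimal. So $1/\xi=K^{O(1)}$ suffices, and the time is $K^{O(1)}N/\sigma$.

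\emph{Most tuples with $u\in C$ have positive score.} We analyze $\kappa=\lceil(1+2\epsilon)qp\rceil$. Let $f=a^\top\Phi$. The laws of $u$, $u'$ and $v_i$ are at most $1/\bar N$ on $V$, so by \eqref{eq:sense}, $\E(f-\one_C)^2=O(\eta)q$ at each of them. Also $\Pr[\one_C(u)\ne\one_C(u')]\le\|r\|_1/\bar N$. Hence $\E(f(u)-f(u'))^2=O(\eta)q$.

Call a tuple \emph{nice} if $u\in C$, $f(u)\ge2/3$, and $f(v_i)>1/3$ for at most $(1+\epsilon)qp$ indices. Since $qp\ge K$, the inequalities of Markov and Chebyshev show that a tuple with $u\in C$ is nice with probability $1-O(\eta)$. For a nice tuple, the first term of $\psi(aa^\top)$ is at least $\epsilon/10$. For every tuple it is nonnegative. Superadditivity gives
\[
\Psi(X+aa^\top)-\Psi(X)\ge\frac\epsilon{10}\#\{\text{nice tuples with }\psi(X)\le0\}-\frac2{\gamma^2}\sum_{\text{tuples}}(f(u)-f(u'))^2 .
\]
The matrix $(X+aa^\top)/(1+K^{-8})$ is feasible. By concavity, the left side is therefore at most $2n_*K^{-8}\le\eta qn_*$. As $|f|\le K^{O(1)}$, Hoeffding's inequality applies to the last sum and to the number of tuples with $u\in C$ that are not nice. With high probability, only $O(\eta)qn_*$ tuples have $u\in C$ and $\psi(X)\le0$.

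\emph{From the sample to the graph.} Compose a factor of $X$ with a Gaussian projection to dimension $l=O(\log N)$. This gives $F=Z\Phi$, with $Z\in\mathbb R^{l\times k}$, whose squared distances equal the sampled values of $d_X$ up to factors in $[2/3,4/3]$. The event
\[
\mathcal A_Z:\quad u\in C,\text{ and }\gamma\|F(u)-F(v_i)\|\le\|F(u)-F(u')\|\text{ for at least $\kappa$ indices }i
\]
implies $\psi(X)\le0$ on the sample, so its frequency is $O(\eta)q$.

For a fixed tuple, $\mathcal A_Z$ is determined by the signs of $p$ quadratic polynomials in the $lk$ entries of $Z$. By Warren's bound \cite{Warren,PR}, $n_*p$ such polynomials have $(O(n_*p))^{lk}$ sign patterns. By the Vapnik--Chervonenkis inequality \cite{VC}, with high probability frequencies and probabilities differ by $O(\sqrt{lk\log(n_*p)/n_*})\le\eta q$, uniformly in $Z$. Fix our $Z$. A fresh tuple then satisfies $\Pr[\mathcal A_Z]=O(\eta)q$.

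For $y\in\mathbb R^l$, let $\rho(y)$ be the least radius of a closed ball about $y$ that contains $F(v)$, $v\sim\nu$, with probability at least $(1+3\epsilon)q$. This function is $1$-Lipschitz. If $u\in C$ and $\|F(u)-F(u')\|\ge\gamma\rho(F(u))$, then $\mathcal A_Z$ has conditional probability at least $1/2$. So for $u$ uniform in $C$,
\begin{equation}\label{eq:edge}
\Pr\big[\|F(u)-F(u')\|\ge\gamma\rho(F(u))\big]=O(\eta).
\end{equation}
In particular, $\rho(F(u))=0$ has probability $O(\eta)$.

\emph{The image of $C$ is concentrated.} Take $\theta,\theta'$ uniform in $[0,1]$ and a standard Gaussian vector $g$, all independent. Color $y$ by the pair
\[
i=\lfloor\log\rho(y)+\theta\rfloor,\qquad\lfloor e^{-i}\langle g,y\rangle+\theta'\rfloor,
\]
with a special color if $\rho(y)=0$. If $\|y-y'\|<\gamma\rho(y)$, the colors differ with probability at most $2\gamma+e\gamma\le5\gamma$. If $\|y-y'\|\ge\rho(y)>0$, they differ with probability at least $\E\min\{1,|g_1|/e\}\ge1/4$.

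Fix a coloring. Let $x_\chi(u)$ be the probability that $F(u)$ has color $\chi$ for $u\in C$, and zero elsewhere. For $u,v$ independent and uniform in $C$, Lemma~\ref{lem:core} gives
\[
\Pr[F(u),F(u')\text{ have equal colors}]\le\frac1N\sum_\chi x_\chi^\top Rx_\chi+\frac{\|r\|_1}N\le\Pr[F(u),F(v)\text{ have equal colors}]+\eta .
\]
Averaging over colorings and using \eqref{eq:edge}, we obtain
\begin{equation}\label{eq:pair}
\Pr\big[\|F(u)-F(v)\|\ge\rho(F(u))\big]\le20\gamma+O(\eta)\le\epsilon/4 .
\end{equation}

\emph{Selection.} A closed ball $\mathcal B$ defines $x(u)=\Pr[F(u)\in\mathcal B]$, for which we have a coin. Call $\mathcal B$ good if $\bar x\ge1-\epsilon$ and $\sum_V\omega x\le(1+3\epsilon)N$. By \eqref{eq:pair}, with probability at least $1/2$ the center $F(u)$ makes the conditional probability of that event at most $\epsilon/2$. For such a center, with probability at least $\epsilon/2$ the distance $\|F(u)-F(v)\|$ is at least its $(1-\epsilon)$-quantile and less than $\rho(F(u))$. The ball about $F(u)$ through $F(v)$ is then good. So a pair $u,v\sim\nu$ yields a good ball with probability at least $\epsilon q^2/5$.

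Draw $K^{14}$ such balls for each $\kappa$, and keep those that pass the test of Lemma~\ref{lem:test}. For each, estimate $\sum\omega x$ within $\epsilon N/2$ from $K^{O(1)}$ samples, and choose the smallest. With high probability the chosen ball has $\bar x\ge1-2\epsilon$ and $\sum\omega x\le(1+4\epsilon)N$. The new sampler draws $u\sim\nu$ and returns it if $F(u)\in\mathcal B$. Then $w=\omega x$ has $\sum_Cw\ge(1-2\epsilon-2\eta)N$, and $\|w-\one_C\|_1\le(8\epsilon+4\eta)N$.
\end{proof}

It remains to reduce a small constant error to the optimal one.

\begin{lemma}\label{lem:refine}
Given $U$ with $|U\triangle C|\le41\epsilon N$, at cost $N\log^{O(1)}N$ one can find $C^\#$ such that $|C\triangle C^\#|\le27|B|$ with probability $1-O(1/N)$.
\end{lemma}
\begin{proof}
Take $O(\log N)$ $Q$-steps from each vertex of $U$, and let $W$ be the symmetrized empirical transition matrix restricted to $U$. The matrix Bernstein inequality \cite{Tropp} gives $\|W-Q[U]\|\le\eta$, and Chernoff's bound gives row sums $O(1)$. Put $H=W-2\one_U\one_U^\top/|U|$, so $\|H\|\le4$. The nonnegative matrix $(Q-R)[C^\circ]$ has row sums at most $2\eta$. Hence $H[U\cap C^\circ]\preceq4\eta I$. If a unit vector $f$ has norm $y$ on $U\setminus C^\circ$, then $f^\top Hf\le4\eta+8y\le0.1+200y^2$. That is,
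\[
H-200\diag(\one_{U\setminus C^\circ})\preceq0.1I .
\]
Apply Lemma~\ref{lem:mmw} with $G_j=H-200\diag(\one_{Z_j})$, where $Z_j$ indexes the $\lceil50\epsilon|U|\rceil\ge|U\setminus C^\circ|$ largest diagonal entries of $X_j$. Writing $W$ as a diagonal matrix minus an unnormalized Laplacian puts $G_j$ in the required form with $\Lambda=O(1)$. We have $\langle G_j,X_j\rangle\le0.1$. So for a small constant $\xi$, the average $z$ of the $\one_{Z_j}$ satisfies $H-200\diag(z)\preceq0.2I$. Let $U'=\{u\in U:z_u\le1/2000\}$. Then $|U'\triangle C|\le N/5000$ and $H[U']\preceq0.3I$, which implies
\begin{equation}\label{eq:notrap}
\|Q\one_S\|^2\le\one_S^\top Q\one_S\le0.4|S|\qquad\text{for all }S\subset U'\setminus C .
\end{equation}

For $|X|=O(N)$, we can estimate $Q\one_X$ within $0.05$ everywhere by counting the arrivals of $m'=O(\log N)$ fresh $Q$-steps from each vertex of $X$. Chernoff's bound covers the $O(N)$ entries above $1/200$. An entry $\mu\le1/200$ fails with probability at most $(20e\mu)^{m'/20}\le\mu N^{-4}$, and these probabilities sum to $O(N^{-3})$. Let $\mathcal T(X)$ be the set where the estimate is at least $0.8$. By the definition of $B$, for $u\notin B$:
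\begin{enumerate}
\item[(i)] if $u\in\mathcal T(X)\setminus C$, then $(Q\one_{X\setminus C})(u)\ge0.7$;
\item[(ii)] if $u\in C\setminus\mathcal T(X)$, then $(R\one_{C\setminus X})(u)\ge0.1$.
\end{enumerate}
When $|C\setminus X|\le N/500$, the number of vertices in (ii) is at most $100\|R\one_{C\setminus X}\|^2\le|C\setminus X|/2$.

Start with $X=U'$, and repeat $X\leftarrow U'\cap\mathcal T(X)$ for $O(\log N)$ rounds. By (ii), $|C\setminus X|$ stays below $N/500$. By (i) and \eqref{eq:notrap}, each round replaces $|X\setminus C|$ by at most $|B|+0.82|X\setminus C|$. This integer therefore ends at most $6|B|$.

Next repeat $X\leftarrow X\cup\mathcal T(X)$ for $O(\log N)$ rounds, and output $X$. By (ii), $|C\setminus X|$ ends at most $2|B|$. At any time in this phase, let $S=X\setminus C$. By (i), all but $7|B|$ members of $S$ have $Q$-weight at least $0.7$ to members that were present earlier. Symmetry gives $|S|\ge\one_S^\top Q\one_S\ge1.4(|S|-7|B|)$, so $|S|\le25|B|$.
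\end{proof}

We now state the main result, for the original weighted graph.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let $C$ be a vertex set in any graph, with gap $\lambda$ and conductance $\phi\le c\lambda$. There is $C^\circ\subset C$ with $\vol(C\setminus C^\circ)\le\min\{O(\Delta),0.01\vol(C)\}$ such that, for every seed $s\in C^\circ$, with probability at least $0.99$ Algorithm~\ref{alg} runs in time $O(\lambda^{-1}N\log^{O(1)}(2N))$ and returns $C^\#$ with
\[
\vol(C\triangle C^\#)=O(\Delta)=O(\phi/\lambda)\vol(C).
\]
\end{theorem}
\begin{proof}
Pass to the regular graph of Section~\ref{sec:alg}. Its core is invariant under permuting the copies of a vertex, so it defines a set $C^\circ$ in the original graph. Lemma~\ref{lem:core} bounds $\vol(C\setminus C^\circ)$.

Initially $\Gamma=\{s\}\subset C^\circ$, so Theorem~\ref{thm:stage} applies. Suppose a stage succeeds. Step 6 collects fewer than $\epsilon N$ vertices. Throughout that step, a call returns a new vertex with probability at least $N/(2\bar N)$, and a new vertex lies in $C^\circ$ with conditional probability at least $0.9$. So with high probability at least half of the next $\Gamma$ lies in $C^\circ$. The cost of the stage is
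\[
K^{O(1)}\big(N\sigma^{-1/2}+N^\delta\sigma^{1/2}+N\sigma^{-0.6}\sigma^{1/2}\big)=O(N).
\]
The next scale lies in $[\sigma^{0.6},2\sigma^{0.6}]$. Hence there are $O(\log\log N)$ stages, and their failure probabilities sum to $O(1/\log N)$.

In the last stage $\sigma=\log^{O(1)}N$, so step 7 costs $N\log^{O(1)}N$. Let $\hat w$ be its vector of counts divided by $K$. Then $\E\|\hat w-w\|^2\le2N/K$, and with high probability
\[
|U\triangle C|\le4\|w-\one_C\|_1+16\|\hat w-w\|^2\le41\epsilon N .
\]
Lemmas~\ref{lem:refine} and~\ref{lem:core} give $|C\triangle C^\#|\le27|B|=O(\Delta)$. A $Q$-step takes expected time $O(1/\lambda)$. Markov's inequality turns the expected cost of the run, up to its first failure if any, into the stated time bound.
\end{proof}

\section{Comparisons and Optimality}
We first specialize Theorem~\ref{thm:main} to the setting of \cite{SLL}, where either part of Lemma~\ref{lem:gap} supplies the gap.

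\begin{corollary}
Let the cluster $C$ have gap $\lambda$. Each of the following holds with probability at least $0.99$.
\begin{enumerate}
\item[(a)] If $\|M\|\le c\lambda/\sqrt{|C|}$, then $C^\#=C$, for any seed in $C$. For constant $\lambda$ this covers $\|M\|=o(n^{-1/2})$.
\item[(b)] If $d_{\max}/d_{\min}=O(1)$ and $\|M\|/\lambda$ is below a small constant, then for any seed in $C^\circ$, $|C\triangle C^\#|/|C|=O(\|M\|^2/\lambda^2)$.
\end{enumerate}
\end{corollary}
\begin{proof}
We have $\|\ell\|=\|M\one_C\|\le\|M\|\sqrt{|C|}$, and $\phi$ is the degree-weighted average of $\ell$ over $C$. In (a), $\ell\le c\lambda$ everywhere, so $\phi\le c\lambda$, $\Delta=0$ and $C^\circ=C$. In (b), Cauchy--Schwarz gives $\phi=O(\|M\|)$, and we use the second bound in \eqref{eq:Delta}.
\end{proof}

No bound on $\|M\|$ is needed for a vanishing relative error, since $\phi=o(\lambda)$ suffices. By Cheeger's inequality, a cluster of inner conductance $h$ in the sense of \cite{KK} has gap $h^2/2$, so our relative error there is $O(\phi/h^2)$. Unlike \cite{KK}, and like \cite{SLL}, we use a size estimate. The next result shows that our bounds are essentially best possible for weighted graphs.

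\begin{theorem}
Let $0<\lambda\le1$, and let $0<\theta\le1/4$ be rational. Suppose an algorithm guarantees relative error at most $\varrho$, with probability $0.99$ and from $99\%$ of the seeds by volume, for all clusters with gap $\lambda$ and conductance at most $\theta\lambda$. Then $\varrho\ge\theta$. If $\varrho\le1/2$, its worst-case expected number of queries is $\Omega(N/\lambda)$ for arbitrarily large $N$.
\end{theorem}
\begin{proof}
Take $A=(1-\lambda)I+\lambda\one\one^\top/n$ with $\theta n$ an integer, and $d_0=1$. Every set of size $N=(1-\theta)n$ has gap $\lambda$ and conductance $\theta\lambda$. Two such sets with disjoint complements share a seed that is good for both. The input is then the same for both, so some output is within $\varrho N$ of each. They differ in $2\theta n$ vertices, hence $\varrho\ge\theta$. If $\varrho\le1/2$, a successful run sees at least $N/2$ vertices, and each query reveals a new one with probability at most $\lambda$.
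\end{proof}

\section{Conclusions}
We showed that a cluster whose conductance is a small constant fraction of its spectral gap can be extracted from one typical labeled node, with optimal error and in nearly optimal local time, in any surrounding graph. The guarantee is for a new algorithm rather than for CS-LCE. It is theoretical: the constants and the power of the logarithm are far from practical, and we report no experiments. Natural next questions are whether the logarithmic factors and the size estimate can be removed, and whether a simple pursuit method can replace the semidefinite decoder.

\end{document}
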